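\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\Gd}{\mathbb G_{\mathrm{div}}}
\newcommand{\Uad}{\mathscr U_{\mathrm{ad}}}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}

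\begin{document}

\title[Prescribing the cost functional]{Prescribing the cost functional on a sublevel set for optimal control problems governed by 2D nonlocal Cahn--Hilliard--Navier--Stokes equations with large viscosity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the quadratic tracking problem for the two dimensional nonlocal Cahn--Hilliard--Navier--Stokes equations, with the double-well potential and an unconstrained distributed force. Fix a level and a smooth function $f$ on $\R^d$ that tends to $+\infty$ and has only critical points of finite multiplicity. On any smooth bounded domain we construct a kernel and an initial concentration, depending on $f$ and the level, with the following property. For every large viscosity $\nu$ and every horizon $T\ge C\log\nu$, a suitable target makes the cost, on a whole sublevel set, exactly equal to $f(y)+\|w\|_{\ell^2}^2$ after a smooth change of variables and an affine normalization. Hence every singularity of finite multiplicity and every finite homotopy type occurs, and no coordinate-free condition of fixed finite order characterizes optimality in this class of problems. The order $\log\nu$ is sharp: for fixed kernel and initial concentration, large $\nu$ and $T\le c\log\nu$, the cost is uniformly convex on its sublevel sets of bounded height.
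\end{abstract}
\maketitle

\section{Introduction}
A binary incompressible mixture in a smooth bounded domain $\Omega\subset\R^2$, with velocity $\bu$ and relative concentration $\varphi$, is described by the \emph{nonlocal Cahn--Hilliard--Navier--Stokes system}
\begin{equation}\label{chns}
\left\{\begin{aligned}
\varphi_t+\bu\cdot\nabla\varphi&=\Delta\mu,\qquad \mu=a\varphi-J*\varphi+F'(\varphi)&&\text{in }\Omega\times(0,T),\\
\bu_t-\nu\Delta\bu+(\bu\cdot\nabla)\bu+\nabla\pi&=\mu\nabla\varphi+U,\qquad \operatorname{div}\bu=0&&\text{in }\Omega\times(0,T),\\
\partial_{\mathbf n}\mu&=0,\qquad \bu=0&&\text{on }\partial\Omega\times(0,T),\\
\bu(0)&=0,\qquad\varphi(0)=\varphi_0&&\text{in }\Omega.
\end{aligned}\right.
\end{equation}
Here $\mu$ is the chemical potential, $\pi$ the pressure, $\nu$ the viscosity and $U$ the control. The interaction kernel $J$ is even, convolutions are taken over $\Omega$, and $a=J*1$. The potential is always $F(s)=(s^2-1)^2$. The cost $\cJ(U)$, defined in \eqref{cost}, is the sum of the kinetic energy, the squared distance from $\varphi$ to a target $\varphi_d$, and the control effort.

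Weak solutions of \eqref{chns} were constructed in \cite{CFG}, and their uniqueness was proved in \cite{FGG}. Strong solutions were obtained in \cite{FGK}. The equation without flow is treated in \cite{BH}.

First order optimality conditions for such systems appear in \cite{FRS,FGS}. Biswas, Dharmatti and Mohan \cite{BDM} proved the existence of an optimal control and a Pontryagin principle, and gave second order necessary and sufficient conditions; see also \cite{BDM2}. The usual second order conditions, such as those of \cite{TW} for the Navier--Stokes equations, involve a quadratic form on solutions of the linearized system. Those of \cite[Section 4]{BDM} compare the candidate with \emph{every} feasible state and control. It is natural to ask whether they can be made local or infinitesimal and, more generally, whether the structure of \eqref{chns} restricts the shape of $\cJ$.

The closest results that we know concern nonuniqueness. Pighin \cite{Pi} found targets with at least two global minimizers for semilinear elliptic problems. Christof and Hafemeyer \cite{CH} obtained nonuniqueness for every non-affine, weakly continuous control-to-state map, provided that a desired control may be chosen along with the target. Control landscapes of nonconvex elliptic problems are computed in \cite{DLZZ}. In the positive direction, a small adjoint state gives global optimality for certain semilinear problems \cite{ADH}. These works do not prescribe the critical points of the cost or their singularities.

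We prescribe the cost itself. Let $f:\R^d\to\R$ be smooth, tend to $+\infty$, and have only critical points of finite multiplicity. Theorem \ref{main} gives data for which
\[
\cJ=c_0+c_1\big(f(y)+\|w\|_{\ell^2}^2\big),\qquad c_1>0,
\]
holds exactly, in smooth coordinates $(y,w)$ covering an entire sublevel set of $\cJ$. The kernel and the initial concentration depend on $f$ and on the level. The viscosity is large, and $T\ge C\log\nu$. Theorem \ref{short} shows that, for the same kernel, initial concentration and bound on the level, the cost is uniformly convex on the sublevel set when $\nu$ is large and $T\le c\log\nu$. The transition from convexity to arbitrary behavior thus occurs at horizons of order $\log\nu$.

The construction uses the nonlocal term. A kernel that couples small opposite caps of $\Omega$ creates many weakly unstable modes with a nearly prescribed quartic energy. A very small initial stirring selects their final amplitudes, and the state equation turns the tracking term into a quartic polynomial in these amplitudes. Several ingredients are borrowed. Degenerate eigenspaces with independent products come from realization theory for parabolic equations \cite{DP}, and our perturbation of a multiple eigenvalue follows the transversality idea of \cite{CdV}. We also use Shilnikov's mixed boundary value problem \cite{Sh}, the splitting lemma \cite{GM}, and the homotopy proof of Tougeron's finite determinacy theorem \cite{To}.

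Section \ref{s2} contains the functional setting, the kernel and the linear estimates. In Section \ref{s3} we state the control problem and prove the main theorem. Section \ref{s4} gives the consequences for optimality conditions and treats short horizons.

\section{Mathematical Formulation}\label{s2}
\subsection{Functional Setting}
The domain $\Omega$ is bounded, connected and of class $C^\infty$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and product of $L^2(\Omega)$. On complex functions the product is extended \emph{bilinearly}. A dot, as in $\dot L^2$ or $\dot H^k$, indicates zero mean, and $\dot H^1$ carries the product $(\nabla\cdot,\nabla\cdot)$. Let $G$ be the inverse of the Neumann operator $-\Delta$ on $\dot L^2$. Let $\mathrm P$ be the Helmholtz projection onto the space $\Gd$ of solenoidal $L^2$ fields tangent to $\partial\Omega$. We denote the Stokes operator by $A$ and set $B(\bv,\bv')=\mathrm P(\bv\cdot\nabla)\bv'$.

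On a time interval $(0,S)$ we abbreviate $L^p(0,S;H^k)$ to $L^pH^k$. Controls are always measured in $L^2L^2$. For $0<\beta\le1$ define spaces $X$ and $Y$ by the norms
\begin{align*}
\|\psi\|_X&=\|\psi\|_{L^2H^3}+\|\psi\|_{L^\infty H^2}+\|\psi_\tau\|_{L^2H^1},\\
\|\bv\|_Y&=\|\bv\|_{L^2D(A)}+\beta^{1/2}\|\bv\|_{L^\infty H^1}+\beta\|\bv_\tau\|_{L^2L^2}.
\end{align*}
Their elements are continuous in time with values in $H^2$ and $H^1$, respectively. Let $\cS g$ solve $\beta\bv_\tau+A\bv=g$, $\bv(0)=0$. The Sobolev product estimates and the Stokes energy estimate give
\begin{equation}\label{prod}
\begin{gathered}
\|\chi\psi\|_X+\|\chi\nabla\psi\|_{L^2L^2}\le C\|\chi\|_X\|\psi\|_X,\qquad
\|\bv\cdot\nabla\psi\|_{L^2H^1}\le C\|\bv\|_Y\|\psi\|_X,\\
\|\cS g\|_Y\le C\|g\|_{L^2L^2},\qquad \beta\|B(\bv,\bv')\|_{L^2L^2}\le C\|\bv\|_Y\|\bv'\|_Y,
\end{gathered}
\end{equation}
with $C$ independent of $S$ and $\beta$. An extra subscript $\alpha\ge0$ on a norm means that the function is first multiplied by $e^{-\alpha\tau}$. For bounded $\alpha$ the estimates \eqref{prod} hold with weights, and the exponents add in products.

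\subsection{Existence and Uniqueness of the Governing Equations}
\begin{assumption}\label{ass}
The kernel $J\in C_c^\infty(\R^2)$ is even and $a>4$ on $\overline\Omega$. The datum $\varphi_0$ belongs to $C^\infty(\overline\Omega)$, and its chemical potential satisfies the Neumann condition.
\end{assumption}
Since $a+F''(s)=a-4+12s^2$, the hypotheses of \cite{BDM,FGG,FGK} then hold.

\begin{theorem}[{\cite[Theorem 2]{FGG}, \cite[Theorem 2 and Proposition 1]{FGK}}]\label{wp}
Under Assumption \ref{ass}, for each $U\in L^2(0,T;\Gd)$ the system \eqref{chns} has a unique weak solution. It satisfies $\bu\in L^2H^2$, $\bu_t\in L^2L^2$, $\varphi\in L^\infty H^2$ and $\varphi_t\in L^2H^1$. If $U\in L^\infty(0,\infty;\Gd)$, then
\begin{equation}\label{tb}
\sup_{t\ge0}\big(\|\varphi(t)\|_{H^2}+\|\varphi_t\|_{L^2(t,t+1;H^1)}\big)<\infty .
\end{equation}
\end{theorem}

\begin{remark}\label{reg}
On bounded intervals $\varphi,\mu\in X$. Indeed, $\Delta\mu=\varphi_t+\bu\cdot\nabla\varphi\in L^2H^1$ gives $\mu\in L^2H^3$. Since $a+F''>0$, $\varphi$ is a smooth function of $x$ and $\mu+J*\varphi$, so $\varphi\in L^2H^3$. Finally $\mu_t=(a+F''(\varphi))\varphi_t-J*\varphi_t\in L^2H^1$.
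\end{remark}

\subsection{Construction of the Kernel}
For a smooth even $k$ put $\cL_k\psi=(k*1)\psi-k*\psi$. This operator is symmetric, annihilates constants, and satisfies
\[
(\cL_k\psi,\psi)=\frac12\int_\Omega\int_\Omega k(x-x')\big(\psi(x)-\psi(x')\big)^2dx\,dx'.
\]

\begin{lemma}\label{kernel}
Let $W(\zeta)=\sum_{j=1}^N(b_j\cdot\zeta)^4$ with $b_j\in\R^n$, and let $\delta>0$. There is a bounded even $K\in C^\infty(\R^2)$ such that:
\begin{enumerate}
\item[(i)] $K*1>0$ on $\overline\Omega$ and $\cL_K\ge0$;
\item[(ii)] the null space $E$ of $\cL_K$ in $\dot L^2$ has a basis $e=(e_1,\dots,e_n)$ in $C^\infty(\overline\Omega)$, and the monomials of degrees $0,1,2,3$ in $e_1,\dots,e_n$ are linearly independent;
\item[(iii)] $\big|\int_\Omega(\zeta\cdot e)^4dx-W(\zeta)\big|\le\delta|\zeta|^4$ for all $\zeta\in\R^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\omega=(\cos\vartheta,\sin\vartheta)$. For almost every $\vartheta$, each of the functions $\pm\omega\cdot x$ has a unique maximum point $p^\pm$ on $\overline\Omega$, at which the curvature is positive. This follows from the almost everywhere differentiability of the support function and from Sard's theorem for the Gauss map. The property is open in $\vartheta$, and $dp^\pm/d\vartheta=\pm R^\pm\omega^\perp$, where $R^\pm>0$ are the radii of curvature.

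\emph{Step 1: one mode.} Fix such a direction and a small $h>0$. The caps $\{x\in\Omega:|\omega\cdot(x-p^\pm)|<2h\}$ are convex and disjoint, and they shrink to $p^\pm$ as $h\to0$. Put $z_0=p^+-p^--h\omega$ and $k(z)=\chi(z-z_0)+\chi(z+z_0)$. Here $\chi\ge0$ is smooth and radial, has integral one, and is positive exactly on $\{|z|<h'\}$, where $h'<h$.

The set $\{(x,x')\in\Omega^2:|x-x'-z_0|<h'\}$ lies in the product of the caps, so it is convex. Its projections $D^+$ and $D^-$ are therefore connected. We have $0\le k*1\le1$, so the essential spectrum of $\cL_k$ lies in $[0,1]$. The open set $\Omega\cap(\Omega+z_0)$ contains $p^+-h\omega/2$, hence a disc $O$. The Rayleigh quotient of $1_O-1_{O-z_0}$ tends to $2$ as $h'\to0$. For small $h'$, the top of the spectrum is thus an isolated eigenvalue $\kappa>1$.

An eigenfunction $\phi$ has zero mean and satisfies $(\kappa-k*1)\phi=-k*\phi$. Hence it is smooth and vanishes outside $D^+\cup D^-$. Replacing $\phi$ by $\pm|\phi|$ on $D^\pm$ does not decrease the quadratic form, so this gives another eigenfunction. If the latter vanishes at $x\in D^\pm$, the equation makes it vanish at every $x'$ with $k(x-x')>0$, and then near $x$. By connectedness it vanishes identically. So no eigenfunction has a zero in $D^+\cup D^-$. It follows that $\kappa$ is simple, with an eigenfunction that is positive on $D^+$ and negative on $D^-$.

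\emph{Step 2: $N$ modes.} Take angles $\vartheta_j=\vartheta+tc_j$, $1\le j\le N$. Choose the $c_j$ generically, so that for $i\ne j$ we have $R^+(c_i-c_j)\ne R^\pm(c_k-c_l)$ whenever $(k,l)\ne(i,j)$. The corresponding extreme points satisfy
\[
p_k^\pm-p_l^\pm=\pm tR^\pm(c_k-c_l)\omega^\perp+O(t^2).
\]
Fix a small $t>0$. Then the only differences of these $2N$ points that equal $z_{ij}:=p_i^+-p_j^+$ are this one and possibly $p_j^--p_i^-$. For $i<j$ choose a smooth even $k_{ij}\ge0$ which is positive at $\pm z_{ij}$ and whose compact support contains no other difference.

Apply Step 1 in each direction, with very small, mutually disjoint caps. We obtain $k_j$, $\kappa_j$, $\phi_j$, and we normalize $\|\phi_j\|_{L^4}=1$. For $k\ne l$,
\[
(\cL_{k_{ij}}\phi_k,\phi_l)=-\iint k_{ij}(x-x')\phi_k(x)\phi_l(x')\,dx\,dx'
\]
is negative if $\{k,l\}=\{i,j\}$ and zero otherwise. Also $\cL_{k_j}\phi_l=\delta_{jl}\kappa_j\phi_j$. Let $\mathcal K$ be the span of all $k_j$ and $k_{ij}$, and let $E_0=\operatorname{span}\{\phi_j\}$. It follows that compressing $\cL_k$ to $E_0$ defines an isomorphism from $\mathcal K$ onto the symmetric operators on $E_0$.

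Put $K_0=|\Omega|^{-1}-\sum_jk_j/\kappa_j$. The caps are disjoint, so $K_0*1>0$. For the same reason, on $\dot L^2$ the operator $\cL_{K_0}=1-\sum_j\cL_{k_j}/\kappa_j$ is nonnegative, has null space $E_0$, and is coercive on $E_0^\perp$.

\emph{Step 3: selection of a subspace.} By adding finitely many short vectors $b_j$ at the outset, we may assume that no nonzero form of degree at most three vanishes at all the $b_j$. This changes $W$ arbitrarily little. Put $e'=\sum_j\phi_jb_j$. Then $\int(\zeta\cdot e')^4=W(\zeta)$. Where $\phi_j\neq0$ we have $e'=\phi_jb_j$, and $\phi_j$ takes infinitely many values. So if a cubic polynomial vanishes on the range of $e'$, each of its homogeneous parts vanishes at every $b_j$. Thus $e'$ has the independence property in (ii).

Let $\Pi'$ be the orthogonal projection of $E_0$ onto the span $E'$ of the components of $e'$. For small $k\in\mathcal K$, let $\Sigma(k)$ be the Schur complement on $E_0$ of $\cL_{K_0+k}$, relative to $\dot L^2=E_0\oplus E_0^\perp$. Then $\Sigma(0)=0$, and $D\Sigma(0)$ is the isomorphism of Step 2. For small $t'>0$ we can therefore solve $\Sigma(k)=t'(1-\Pi')$, with $k\to0$ as $t'\to0$. For $K=K_0+k$, the operator $\cL_K$ is nonnegative and its null space is a graph over $E'$. The resulting basis $e$ tends to $e'$ in $L^2$. Since $e=(K*e)/(K*1)$, it is smooth and converges uniformly. Hence (i)--(iii) hold for small $t'$.
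\end{proof}

\subsection{The Rescaled System}
Fix $K$ as in Lemma \ref{kernel}. We identify $\zeta\in\R^n$ with $\zeta\cdot e\in E$ and write $\Pi$ for the $L^2$ projection onto $E$. For small $\eps>0$ let $J$ be $4(1-\eps^2)/|\Omega|+\eps K$, multiplied by a nonnegative even cutoff equal to one on $\Omega-\Omega$. Then $J\ge0$ and $a=4-4\eps^2+\eps K*1>4$. Substitute
\begin{gather*}
\tau=\eps^2t,\qquad S=\eps^2T,\qquad\sigma=\frac1{2\eps\nu},\qquad\beta=2\eps^3\sigma,\\
\varphi=\frac\eps2(1+\psi),\qquad\bu=\eps^2\sigma\bv,\qquad U=\frac\eps2V,
\end{gather*}
where $\psi$ has zero mean. Let $L=\eps^{-1}\cL_K-1$, and let $\cN(\psi)$ be $3\psi^2+\psi^3$ minus its mean. Up to a function of time, the chemical potential equals $\frac{\eps^3}2(L\psi+\cN(\psi))$. Until the end of Section \ref{s3}, $\mu$ denotes the rescaled potential. The system becomes
\begin{equation}\label{resc}
\begin{gathered}
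\psi_\tau+\sigma\bv\cdot\nabla\psi=\Delta\mu,\qquad\mu=L\psi+\cN(\psi),\qquad\partial_{\mathbf n}\mu=0,\\
\beta\bv_\tau+A\bv+\sigma\beta B(\bv,\bv)=\tfrac{\eps^3}2\mathrm P(\mu\nabla\psi)+V,\qquad\bv(0)=0 .
\end{gathered}
\end{equation}
Since $K*1>0$ and convolution with $K$ is smoothing, $\cL_K$ is invertible on $E^\perp\cap\dot H^k$. Also $L=-1$ on $E$. In the operator norm of $\dot H^k$, $0\le k\le3$, we therefore have
\begin{equation}\label{Linv}
\|L\|\le C/\eps,\qquad\|L^{-1}+\Pi\|\le C\eps .
\end{equation}
Moreover $L^{-1}$ preserves each $\dot H^k$. Let $\cA=L\Delta$ on $\dot H^1$, with domain $\{\mu\in\dot H^3:\partial_{\mathbf n}\mu=0\}$. For $\psi,\mu\in X$ and $\bv\in Y$, the system \eqref{resc} is equivalent to
\begin{equation}\label{fix}
\begin{gathered}
\mu_\tau-\cA\mu=\partial_\tau\cN(\psi)-\sigma L(\bv\cdot\nabla\psi),\qquad\psi=L^{-1}\big(\mu-\cN(\psi)\big),\\
\bv=\cS\big(V+\tfrac{\eps^3}2\mathrm P(\mu\nabla\psi)-\sigma\beta B(\bv,\bv)\big).
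\end{gathered}
\end{equation}

\subsection{The Linearized System}
\begin{lemma}\label{lin}
There are $\gamma,\alpha_*,C>0$, independent of $S$ and of small $\eps$, with the following properties. The operator $\cA$ is self-adjoint, with compact resolvent and smooth eigenfunctions. It has $n$ eigenvalues in $[3\gamma,\alpha_*-1]$, and all others are at most $-3\gamma$. Let $P_\pm$ be the corresponding spectral projections, $E_+=P_+\dot H^1$, and $|m|_*=\||\cA|^{1/2}m\|_{H^1}$. Consider the equation $\mu_\tau-\cA\mu=g$ with $g\in L^2\dot H^1$.
\begin{enumerate}
\item[(i)] There is a unique solution with prescribed $P_-\mu(0)=m$ and $\Pi\mu(S)=\xi$, and
\[
\|\mu\|_{X,\alpha}\le C\big(\|g\|_{L^2H^1,\alpha}+|m|_*+e^{-\alpha S}|\xi|\big),\qquad\alpha\in\{0,\gamma\}.
\]
For $S=\infty$ and $\alpha=0$ this holds without the terminal condition.
\item[(ii)] Every solution in $X$ satisfies
\begin{align*}
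\|\mu\|_{X,\alpha_*}&\le C\big(\|g\|_{L^2H^1,\alpha_*}+|\mu(0)|_*\big),\\
\|\mu\|_X&\le C\big(\|g\|_{L^2H^1}+\|\mu\|_{L^2H^1}+|\mu(0)|_*\big).
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
The inverse $\cA^{-1}=-GL^{-1}$ gains two derivatives and is symmetric on $\dot H^1$. Its quadratic form $-(L^{-1}\mu,\mu)$ is positive on $E$ and negative on $E^\perp$. By \eqref{Linv} it converges in norm to $G\Pi$, a nonnegative operator of rank $n$ with range $GE$. This proves the spectral assertions and shows that $E_+\to GE$. Since $\Pi G$ is positive definite on $E$, the map $\Pi:E_+\to E$ has a uniformly bounded inverse. By \eqref{Linv} we also have $\|\mu\|_{H^3}\le C\|\cA\mu\|_{H^1}$, and interpolation gives $\|\mu\|_{H^2}\le C|\mu|_*$.

The function $e^{-\alpha\tau}\mu$ solves the equation with $\cA-\alpha$ in place of $\cA$. For (i), solve for $P_-\mu$ forward in time. Testing with $\cA P_-e^{-\alpha\tau}\mu$ in $\dot H^1$ gives its estimate. Then determine $P_+\mu(S)$ from $\Pi P_+\mu(S)=\xi-\Pi P_-\mu(S)$, and solve the finite dimensional equation for $P_+\mu$ backward, where it is exponentially stable. For (ii), apply the forward estimate for the negative operator $\cA-\alpha_*$, first to $e^{-\alpha_*\tau}\mu$, and then to $\mu$ with right side $g+\alpha_*\mu$.
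\end{proof}

\section{Optimal Control Problem}\label{s3}
Let $\Uad=L^2(0,T;\Gd)$. If $(\bu,\varphi)$ solves \eqref{chns} with control $U$, put
\begin{equation}\label{cost}
\cJ(U)=\frac12\int_0^T\big(\|\bu\|^2+\|\varphi-\varphi_d\|^2+\|U\|^2\big)dt .
\end{equation}
We consider the problem
\begin{equation}\tag{OCP}\label{ocp}
\min_{U\in\Uad}\cJ(U).
\end{equation}
It is the problem of \cite{BDM} with zero external force, initial velocity and desired velocity.

\begin{definition}[Extremal]
A control is an \emph{extremal} if the G\^ateaux derivative of $\cJ$ vanishes there. This is the condition expressed by the Pontryagin principle of \cite{BDM}.
\end{definition}

\begin{definition}[Finite Multiplicity]
A critical point $y_0$ of a smooth function $f$ has \emph{finite multiplicity} if, for some $l\ge1$, every monomial of degree $l$ in $y-y_0$ can be written near $y_0$ as $b\cdot\nabla f$ with a smooth vector field $b$.
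\end{definition}
Such points are isolated. Examples are nondegenerate critical points, and critical points of an analytic function that remain isolated after complexification.

\begin{theorem}[Realization of a Prescribed Cost]\label{main}
Let $f\in C^\infty(\R^d)$ tend to $+\infty$ at infinity and have only critical points of finite multiplicity. Let $R>\min f$. There exist $J\ge0$ and $\varphi_0$ satisfying Assumption \ref{ass}, and constants $c_1,C_0>0$, with the following property. For every $\nu\ge C_0$ and $T\ge C_0\log\nu$ there are a target $\varphi_d\in C^\infty(\overline\Omega\times[0,T])$, a number $c_0$ with $c_0+c_1R\le C_0$, and a $C^\infty$ diffeomorphism
\[
\Theta:\{(y,w)\in\R^d\times\ell^2:f(y)+\|w\|^2<R\}\longrightarrow\{U\in\Uad:\cJ(U)<c_0+c_1R\}
\]
such that $\cJ(\Theta(y,w))=c_0+c_1\big(f(y)+\|w\|^2\big)$.
\end{theorem}

We deduce the theorem from an approximate statement for quartic polynomials, which is proved in Subsections \ref{ss:init}--\ref{ss:glob}. Write $\cB_\varrho=\{(\zeta,w)\in\R^n\times\ell^2:|\zeta|<\varrho,\ \|w\|<\varrho\}$.

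\begin{proposition}\label{quartic}
Let $K$ and $e$ be as in Lemma \ref{kernel}. Let $\mathscr Q$ be a compact set of quartic polynomials on $\R^n$ with leading part $\int_\Omega(\zeta\cdot e)^4dx$. Let $R\in\R$, $k\in\mathbb N$ and $\delta>0$. Let $\varrho\ge1$ be such that $\{Q(\zeta)+\|w\|^2\le R+1\}\subset\cB_\varrho$ for all $Q\in\mathscr Q$.

There exist $J\ge0$ and $\varphi_0$ satisfying Assumption \ref{ass}, and $c_1,C_0>0$, such that the following holds for $\nu\ge C_0$ and $T\ge C_0\log\nu$. There is a diffeomorphism $\Psi$ of $\cB_\varrho$ onto an open subset of $\Uad$. For each $Q\in\mathscr Q$ there are a smooth target, affine in $Q$, and a number $c_0^Q\le C_0$, continuous in $Q$, such that $\widehat\cJ_Q=(\cJ-c_0^Q)/c_1$ is smooth on $\Psi(\cB_\varrho)$ and
\begin{enumerate}
\item[(a)] $\big\|\widehat\cJ_Q\circ\Psi-Q(\zeta)-\|w\|^2\big\|_{C^k(\cB_\varrho)}<\delta$;
\item[(b)] $\{U\in\Uad:\widehat\cJ_Q(U)\le R\}\subset\Psi(\cB_\varrho)$.
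\end{enumerate}
\end{proposition}

\subsection{Proof of Theorem \ref{main}}
View $\R^d$ as the sphere $\Sp^d\subset\R^{d+1}$ minus a point. Modify $f$ in $\{f>R+3\}$, keeping it above $R+3$ there, so that it extends smoothly to $\Sp^d$. Let $Z$ be the finite set of its critical points in $\{f\le R+2\}$, and choose one integer $l$ that serves for all of them.

\emph{Step 1: a criterion for exact equivalence.} We claim that there is $\delta_0\in(0,1)$ with the following property. If $\tilde f$ is smooth, $\|\tilde f-f\|_{C^{l+1}}<\delta_0$, and the $l$-jets of $\tilde f$ and $f$ agree on $Z$, then there is a diffeomorphism $\Phi:\{f<R\}\to\{\tilde f<R\}$ with $\tilde f\circ\Phi=f$.

Let $g$ be $\tilde f-f$ times a fixed cutoff with values in $[0,1]$, equal to one on $\{f\le R+1\}$ and supported in $\{f<R+2\}$. We can write
\[
g=b\cdot\nabla f,\qquad\nabla g=\mathsf M\nabla f,\qquad\|\mathsf M\|_\infty\le C\delta_0,
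\]
with a vector field $b$ and a matrix field $\mathsf M$ that are smooth and compactly supported in $\R^d$. Near $Z$ this follows from Taylor's formula and finite multiplicity. Elsewhere on $\{f\le R+2\}$ we have $\nabla f\ne0$, and a partition of unity joins the local representations. For small $\delta_0$, the field $-(I+t\mathsf M^{\top})^{-1}b$, $0\le t\le1$, has a flow $\Phi_t$ along which $(f+tg)\circ\Phi_t$ is constant. The sets $\{f+g<R\}$ and $\{\tilde f<R\}$ lie in $\{f<R+1\}$, where $f+g=\tilde f$. So $\Phi=\Phi_1$ proves the claim.

Let $\jmath$ assign to a function its $l$-jets on $Z$. Choose a space of polynomials on $\Sp^d$ on which $\jmath$ is an isomorphism onto these jets. In it choose a closed ball $\mathscr P$ about zero on which $\|q\|_{C^{l+1}}\le\delta_0/2$. Put $k=l+3$ and $R_1=(R-\min f+3)^{1/2}$, and let $\delta>0$ be small. Balls of $\ell^2$ about zero are denoted by $O_r$.

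\emph{Step 2: a quartic model.} Choose a polynomial $p$ with $\|p-f\|_{C^k(\Sp^d)}<\delta$. Let $m\ge2$ bound the degrees of $p$ and of the elements of $\mathscr P$. Let $\R^n$ be the space of $\zeta=(\zeta_1,\dots,\zeta_m)$ with $\zeta_j\in(\R^{d+1})^{\otimes j}$. Define $z(\zeta)\in\R^{n-d}$ by
\[
z_1=\Lambda(|\zeta|^2-m),\qquad z_j=\zeta_j-\zeta_1\otimes\zeta_{j-1}\quad(2\le j\le m).
\]
The form $|\zeta|^4$ is interior to the convex cone of sums of fourth powers of linear forms, a fact going back to Hilbert (see \cite{Re}). Indeed, it is a positive multiple of the spherical average of these powers, and they span all quartic forms. So every nonzero functional that is nonnegative on the cone is positive at $|\zeta|^4$. Fix $\Lambda$ so large that the leading part of $|z(\zeta)|^2$, which is positive definite, lies in this cone.

The zeros of $z$ are the points $(y,y^{\otimes2},\dots,y^{\otimes m})$ with $y\in\Sp^d$. The functions $(\zeta_1,z_2,\dots,z_m)$ are global coordinates, in which $\partial z_1/\partial|\zeta_1|>0$ on the zero set. Hence $(\zeta_1/|\zeta_1|,z)$ are coordinates near that set. On it, $p+q$ is the restriction of an affine function $\ell_q(\zeta)$, which we choose affine in $q\in\mathscr P$. Put
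\[
Q_q=\lambda^2|z|^2+\ell_q .
\]
For $(\zeta,w')\in\R^n\times\ell^2$ with $\zeta$ near the zero set, use the coordinates
\[
y=\zeta_1/|\zeta_1|,\qquad w=(\lambda z(\zeta),w')\in\R^{n-d}\times\ell^2\cong\ell^2 .
\]
As $\lambda\to\infty$, $Q_q+\|w'\|^2$ tends to $(p+q)(y)+\|w\|^2$ in $C^k$ for bounded $w$, uniformly in $q$. On $\{Q_q+\|w'\|^2\le R+1\}$ both $\zeta$ and $\lambda z$ stay bounded. We can therefore fix $\lambda$ so that this set lies in the coordinate region $\Sp^d\times O_{R_1}$, and so that the $C^k$ error on $\Sp^d\times O_{R_1+1}$ is less than $\delta$.

Let $W$ be the common leading part of the $Q_q$. Choose $\varrho$ so that $\cB_\varrho$ contains the region $\Sp^d\times O_{R_1+1}$ and all the sets $\{Q_q-W/2+\|w'\|^2\le R+1\}$. Apply Lemma \ref{kernel} to $W$, and then Proposition \ref{quartic} to the polynomials $Q_q-W+\int(\zeta\cdot e)^4$, both with sufficiently small tolerances. This fixes $J$, $\varphi_0$, $c_1$ and $C_0$. For each allowed pair $(\nu,T)$, the normalized cost becomes a smooth function $h_q(y,w)$, continuous in $q$, with
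\begin{equation}\label{hq}
\big\|h_q-f-q-\|w\|^2\big\|_{C^k(\Sp^d\times O_{R_1+1})}\le4\delta .
\end{equation}
By (a) and (b), every control of normalized cost less than $R$ has coordinates in $\Sp^d\times O_{R_1}$.

\emph{Step 3: splitting.} The constants in $O(\delta)$ below depend only on $d$, $k$ and $R_1$. By \eqref{hq}, $h_q(y,\cdot)$ has a unique critical point $w_q(y)$. It is smooth in $y$ and is $O(\delta)$ in $C^{k-1}$. Thus
\[
f_q(y):=h_q(y,w_q(y))=f(y)+q(y)+O(\delta)\quad\text{in }C^{l+1},
\]
and $f_q$ depends continuously on $q$. Taylor's formula gives
\[
h_q(y,w_q(y)+w)=f_q(y)+\langle Hw,w\rangle,\qquad H=\int_0^1(1-t)D_w^2h_q(y,w_q(y)+tw)\,dt,
\]
where $H=I+O(\delta)$ in $C^1$. The map $w\mapsto H^{1/2}w$ is $C^1$ close to the identity on $O_{R_1+1/2}$. It is therefore a diffeomorphism onto an open set containing $O_{R_1}$, and it depends smoothly on $y$. This identifies the sublevel set of the cost with $\{f_q(y)+\|w\|^2<R\}$, and the normalized cost with $f_q(y)+\|w\|^2$.

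\emph{Step 4: correction of the jets.} The map $q\mapsto\jmath^{-1}\jmath(f+q-f_q)$ is continuous, and its values tend to zero uniformly as $\delta\to0$. For small $\delta$ it maps $\mathscr P$ into itself. At a fixed point, given by Brouwer's theorem, we have $\jmath f_q=\jmath f$ and $\|f_q-f\|_{C^{l+1}}<\delta_0$. Step 1 now replaces $f_q$ by $f$. Enlarging $C_0$ gives $c_0+c_1R\le C_0$. \qed

\subsection{The Initial Concentration}\label{ss:init}
We begin the proof of Proposition \ref{quartic}. Constants $C$ depend only on $\Omega$, $K$ and $e$. Five parameters are chosen in the following order:
\[
r\le1\text{ small};\qquad s\text{ with }s\varrho/r\text{ small};\qquad M\ge1\text{ large};\qquad\eps\text{ small};\qquad\rho\text{ small}.
\]
Constants $C_1$ may depend on everything chosen before $\eps$, and constants $C_\eps$ also on $\eps$. None of them depends on $\rho$, $\sigma$ or $S$. We assume that
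\begin{equation}\label{regime}
0<\sigma\le\rho,\qquad S\ge1,\qquad e^{-\gamma S}\le\sigma^2 .
\end{equation}
Since $\sigma=1/(2\eps\nu)$ and $S=\eps^2T$, this holds for $\nu\ge C_0$ and $T\ge C_0\log\nu$ with a suitable $C_0$.

\begin{lemma}\label{seed}
There is a finite combination $m_0$ of eigenfunctions of $\cA$ with negative eigenvalues, independent of $\rho$, $\sigma$ and $S$, such that, with $\psi^1(\tau)=L^{-1}e^{\tau\cA}m_0$, the operator
\[
\cC V=\int_0^Se^{-\tau\cA}P_+L\big(\cS V\cdot\nabla\psi^1\big)d\tau
\]
from $L^2(0,S;\Gd)$ to $E_+$ has a right inverse of norm at most $C_\eps$.
\end{lemma}

\begin{proof}
For $\chi\in\dot H^1$ and $\eta\in E_+$ we have $(\nabla L\chi,\nabla\eta)=-(\chi,\cA\eta)$. So $P_+L\chi=0$ if and only if $\chi$ is $L^2$ orthogonal to $E_+$. Call $\chi$ \emph{good} if $\bv\mapsto P_+L(\bv\cdot\nabla\chi)$ maps the solenoidal fields in $C_c^\infty(\Omega)$ onto $E_+$. This is an open condition in $\dot H^1$. If a smooth $\chi$ is not good, some nonzero $\eta\in E_+$ satisfies $(\bv\cdot\nabla\chi,\eta)=0$ for all these $\bv$. Then $\nabla^\perp\chi\cdot\nabla\eta\equiv0$.

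Choose distinct points $x_1,\dots,x_n\in\Omega$ and vectors $d_i$ such that $\eta\mapsto(d_i\cdot\nabla\eta(x_i))_i$ is injective on $E_+$. Take a smooth $\chi$ with $\nabla^\perp\chi(x_i)=d_i$, and correct it away from these points so that it is orthogonal to $1$ and to $E_+$. Then $\chi$ is good and $P_+L\chi=0$. Truncating the eigenfunction expansion of $L\chi$ gives $m_0$ with $\psi^1(0)$ good.

Choose $\bv_1,\dots,\bv_n$ so that the vectors $P_+L(\bv_i\cdot\nabla\psi^1(0))$ form a basis of $E_+$. Let $\vartheta\in C_c^\infty(0,1)$ be nonnegative with integral one, and put $V_i=\beta\vartheta'\bv_i+\vartheta A\bv_i$. Then $\cS V_i=\vartheta\bv_i$, so the vectors $\cC V_i$ do not depend on $\beta$ or $S$. They form a basis if $\vartheta$ is concentrated near $0$, and then $\|V_i\|\le C_\eps$.
\end{proof}

Solve the first two equations of \eqref{fix} on $(0,\infty)$, with $\sigma=0$ and $P_-\mu(0)=\rho m_0$. Lemma \ref{lin}(i), \eqref{prod} and the contraction principle give a solution $(\psi^\circ,\mu^\circ)$ with
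\begin{equation}\label{base}
\|\psi^\circ\|_X+\|\mu^\circ\|_X+|\mu^\circ(0)|_*\le C_\eps\rho,\qquad\|\psi^\circ-\rho\psi^1\|_X\le C_\eps\rho^2 .
\end{equation}
Set $\psi_0=\psi^\circ(0)$ and $\varphi_0=\frac\eps2(1+\psi_0)$. The function $\mu^\circ(0)\in\rho m_0+E_+$ is smooth and satisfies the Neumann condition. As in Remark \ref{reg}, $\varphi_0$ is then smooth. So Assumption \ref{ass} holds, and $\varphi_0$ does not depend on $\nu$ or $T$.

\subsection{Coordinates in the Control Space}
Put $r'=C'\sqrt M\varrho$, where $C'$ is a sufficiently large constant of type $C$.

\begin{lemma}\label{bvp}
Let $\xi\in E$ and $V$ be complex, with $|\xi|<2s\varrho$ and $\|V\|<3\sqrt M\varrho$. Then \eqref{fix} has a unique solution with
\[
P_-\mu(0)=\rho m_0,\qquad\Pi\psi(S)=\xi,\qquad\|\psi\|_X\le r,\qquad\|\bv\|_Y\le r' .
\]
It is holomorphic in $(\xi,V)$, is real for real data, and satisfies $\|\mu\|_X\le r$. We have $\psi(0)=\psi_0$ if and only if $\Gamma(\xi,V):=(\sigma\rho)^{-1}P_+(\mu-\mu^\circ)(0)$ vanishes. Moreover,
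\begin{equation}\label{Gamma}
\|\Gamma(\xi,V)-\cC V\|_{H^1}\le C_\eps\rho .
\end{equation}
\end{lemma}

\begin{proof}
Given $(\psi,\bv)$, solve the first equation of \eqref{fix} with $P_-\mu(0)=\rho m_0$ and $\Pi\mu(S)=\Pi\cN(\psi(S))-\xi$. Define $(\tilde\psi,\tilde\bv)$ by the right sides of the other two equations. Since $\Pi L^{-1}=-\Pi$, we have $\Pi\tilde\psi(S)=\xi$. By \eqref{prod}, \eqref{Linv} and Lemma \ref{lin}(i),
\[
\|\mu\|_X+\|\tilde\psi\|_X\le C(r^2+s\varrho)+C_\eps\rho\le r,\qquad\|\tilde\bv\|_Y\le C(\|V\|+1)\le r' .
\]
The same estimates bound the Lipschitz constant of this polynomial map by $Cr+C_\eps\rho\le\frac12$. This gives existence, uniqueness and holomorphy. The map $\psi\mapsto\psi+L^{-1}\cN(\psi)$ is injective on the $r$-ball of $\dot H^2$. Hence $\psi(0)=\psi_0$ is equivalent to $\mu(0)=\mu^\circ(0)$, that is, to $\Gamma=0$.

The difference $\mu-\mu^\circ$ solves the problem of Lemma \ref{lin}(i) with $m=0$, bounded terminal data, and
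\[
g=\partial_\tau\big(\cN(\psi)-\cN(\psi^\circ)\big)-\sigma L(\bv\cdot\nabla\psi).
\]
Using the weight $\gamma$, we get
\[
\|\mu-\mu^\circ\|_{X,\gamma}+\|\psi-\psi^\circ\|_{X,\gamma}\le(Cr+C_\eps\sigma)\|\psi-\psi^\circ\|_{X,\gamma}+C_\eps\sigma\rho+Ce^{-\gamma S}.
\]
By \eqref{regime}, the left side is at most $C_\eps\sigma\rho$. So $\|\psi\|_{X,\gamma}+\|\mu\|_{X,\gamma}\le C_\eps\rho$. Adding weights in products gives
\[
\|\cN(\psi)-\cN(\psi^\circ)\|_{X,2\gamma}\le C_\eps\sigma\rho^2,\qquad\|\bv-\cS V\|_{Y,2\gamma}\le C_\eps(\rho^2+\sigma).
\]
Together with \eqref{base} and $\sigma\le\rho$, these bounds yield
\[
\big\|g+\sigma\rho L(\cS V\cdot\nabla\psi^1)\big\|_{L^2H^1,2\gamma}\le C_\eps\sigma\rho^2 .
\]
Finally,
\[
\sigma\rho\,\Gamma=e^{-S\cA}P_+(\mu-\mu^\circ)(S)-\int_0^Se^{-\tau\cA}P_+g\,d\tau,
\]
and $\|e^{-\tau\cA}P_+\|\le e^{-3\gamma\tau}$. This proves \eqref{Gamma}.
\end{proof}

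Identify $\ker\cC$ isometrically with $\ell^2$, and write $V=\sqrt Mw+V^\perp$, where $V^\perp$ lies in the $n$-dimensional orthogonal complement. Let $(\zeta,w)$ range over the complex version of $\cB_{2\varrho}$. By Lemma \ref{seed} and \eqref{Gamma}, the equation $\Gamma(s\zeta,V)=0$ has the form $V^\perp=\mathcal F(\zeta,w,V^\perp)$, with $\mathcal F$ holomorphic and bounded by $C_\eps\rho$. By the Cauchy estimates, $\mathcal F$ is a contraction on $\|V^\perp\|\le\frac12$. So the equation has a holomorphic solution $V^\perp(\zeta,w)$, unique in the range of Lemma \ref{bvp}, and
\begin{equation}\label{Vperp}
\|V^\perp(\zeta,w)\|\le C_\eps\rho .
\end{equation}
For $(\zeta,w)\in\cB_\varrho$, let $\Psi(\zeta,w)$ be the control $U$ corresponding to $\sqrt Mw+V^\perp(\zeta,w)$. By Theorem \ref{wp}, its state is the solution in Lemma \ref{bvp}. The control determines $w$, and its state determines $\zeta=\Pi\psi(S)/s$. Hence $\Psi$ is injective.

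Suppose that $D\Psi$ annihilates $(\dot\zeta,\dot w)$. Then $\dot V=0$ and $\dot w=0$. The derivative $(\dot\psi,\dot\mu,\dot\bv)$ of the state solves the differentiated system \eqref{fix} with $\dot\mu(0)=0$. The first estimate in Lemma \ref{lin}(ii) and \eqref{prod} bound
\[
\|\dot\psi\|_{X,\alpha_*}+\|\dot\mu\|_{X,\alpha_*}+\|\dot\bv\|_{Y,\alpha_*}
\]
by $Cr+C_\eps\rho$ times itself. So it vanishes, and $\dot\zeta=0$. Thus $\partial_\zeta V^\perp$ is an injective map between spaces of dimension $n$, and $D\Psi$ is invertible. It follows that $\Psi$ is a diffeomorphism onto an open set.

\subsection{The Desired State}
We take $\varphi_d=\frac\eps2(1+\psi_d)$. In the rescaled variables,
\begin{equation}\label{cost2}
8\cJ=\int_0^S\Big[(V,V)+\nu^{-2}(\bv,\bv)+(\psi,\psi)-2(\psi_d,\psi)\Big]d\tau+\|\psi_d\|_{L^2L^2}^2 .
\end{equation}

\begin{lemma}\label{obs}
For $Q\in\mathscr Q$ there is a smooth $\psi_d$, affine in $Q$, with $\|\psi_d\|_{L^2L^2}\le C_\eps$ and the following property. Suppose that a real or complex solution of \eqref{resc} satisfies, on $(S-1,S)$,
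\begin{equation}\label{weak}
\|\psi\|_{L^\infty L^4}+\eps^{-1/2}\|\psi-\Pi\psi\|_{L^\infty L^2}+\|\nabla\mu\|_{L^2L^2}+\eps^{-1}\sigma\|\bv\|_{L^2L^2}\le C .
\end{equation}
Then
\[
\Big|-\frac2M\int_0^S(\psi_d,\psi)\,d\tau-Q\big(\Pi\psi(S)/s\big)+Q(0)\Big|\le C_1\eps^{1/8}.
\]
\end{lemma}

\begin{proof}
On $E$ define
\[
p(\xi)=Q(\xi/s)-Q(0)-s^{-4}\big[(\cN(\xi),\xi)-(\xi,\xi)\big],\qquad q(\xi)=\tfrac12s^{-4}(G\xi,\xi).
\]
Since $(\cN(\xi),\xi)=\int(3\xi^3+\xi^4)$, the quartic terms in $p$ cancel. By Lemma \ref{kernel}(ii), there are smooth functions $g_p,\theta_p,\theta_q$ of zero mean, affine in $Q$, such that
\[
p(\xi)=(\xi,g_p)+(\cN(\xi),\theta_p),\qquad q(\xi)=(\cN(\xi),\theta_q)\qquad(\xi\in E).
\]
Let $h=\eps^{1/4}$. Let $\chi(\tau)\ge0$ be a fixed bump function, rescaled to have support in $(S-h,S)$ and integral one. Put
\[
\theta=\chi\theta_p+\chi'\theta_q,\qquad\psi_d=-\frac M2\big(\chi g_p+G\theta_\tau-L\theta\big).
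\]
Write $\xi(\tau)=\Pi\psi(\tau)$. Testing \eqref{resc} with $G\theta$ gives
\[
-\frac2M\int(\psi_d,\psi)\,d\tau=\int\Big[\chi(\psi,g_p)+(\cN(\psi),\theta)-\sigma(\psi\bv,\nabla G\theta)\Big]d\tau .
\]
By \eqref{weak} and H\"older's inequality, $\|\cN(\psi)-\cN(\xi)\|_{L^1}\le C\eps^{1/2}$. Therefore
\begin{equation}\label{o1}
-\frac2M\int(\psi_d,\psi)\,d\tau=\int\big[\chi p(\xi)+\chi'q(\xi)\big]d\tau+O(\eps^{1/2}h^{-1}+\eps h^{-3/2}),
\end{equation}
with constants of type $C_1$ here and below.

Testing \eqref{resc} with the $e_i$ gives $\|\xi_\tau\|_{L^2(S-1,S)}\le C$. Testing with $G\xi$ and using $L\xi=-\xi$ gives
\[
(\psi_\tau,G\xi)=(\xi,\xi)-(\cN(\psi),\xi)+\sigma(\psi\bv,\nabla G\xi).
\]
Moreover,
\[
\int\chi\,(\psi_\tau-\xi_\tau,G\xi)\,d\tau=-\int(\psi-\xi,\chi'G\xi+\chi G\xi_\tau)\,d\tau=O(\eps^{1/2}h^{-1}).
\]
Consequently,
\[
\int\chi'q(\xi)\,d\tau=-s^{-4}\int\chi\,(\xi_\tau,G\xi)\,d\tau=s^{-4}\int\chi\big[(\cN(\xi),\xi)-(\xi,\xi)\big]d\tau+O(\eps^{1/4}).
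\]
The right side of \eqref{o1} thus equals $\int\chi\,[Q(\xi/s)-Q(0)]\,d\tau+O(\eps^{1/4})$. On the support of $\chi$ we have $|\xi(\tau)-\xi(S)|\le Ch^{1/2}=C\eps^{1/8}$, which finishes the proof.
\end{proof}

Set $c_1=M/8$ and $c_0^Q=\frac18\big(\|\psi_d\|_{L^2L^2}^2-MQ(0)\big)$. By \eqref{cost2} and Lemma \ref{obs}, the bound \eqref{weak} implies
\begin{equation}\label{Jhat}
\widehat\cJ_Q=\frac1M\int_0^S\big[(V,V)+\nu^{-2}(\bv,\bv)+(\psi,\psi)\big]d\tau+Q\big(\Pi\psi(S)/s\big)+O(\eps^{1/8}).
\end{equation}
The solutions of Lemma \ref{bvp} satisfy \eqref{weak}, because $\|\psi-\Pi\psi\|_X\le C\eps$ by \eqref{Linv} and \eqref{fix}. Formula \eqref{cost2} extends $\widehat\cJ_Q\circ\Psi$ holomorphically to the complex version of $\cB_{2\varrho}$. There, by \eqref{Vperp} and \eqref{Jhat}, it differs from $Q(\zeta)+\sum_iw_i^2$ by at most
\[
M^{-1}+C_1\eps^{1/8}+C_\eps\rho .
\]
This can be made as small as we wish. The Cauchy estimates then give Proposition \ref{quartic}(a).

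\subsection{Controls of Small Cost}\label{ss:glob}
It remains to prove (b). Let $U\in\Uad$ be any control with $\widehat\cJ_Q(U)\le R$. Then $\|V\|^2\le8\cJ(U)\le C_\eps$. Define
\[
\cE(\psi)=\frac1{2\eps}(\cL_K\psi,\psi)+\int_\Omega\Big(-\frac{\psi^2}2+\psi^3+\frac{\psi^4}4\Big)dx,\qquad\kappa=\frac{2\sigma}{\eps^3}.
\]
Test the equations in \eqref{resc} with $\mu$ and $\kappa\bv$. The coupling terms cancel, and we obtain
\[
\frac d{d\tau}\Big(\cE(\psi)+\frac{\kappa\beta}2\|\bv\|^2\Big)+\|\nabla\mu\|^2+\kappa\|\nabla\bv\|^2=\kappa(V,\bv).
\]
By \eqref{base} and \eqref{regime}, for all $\tau\le S$,
\begin{equation}\label{energy}
\cE(\psi(\tau))+\int_0^\tau\Big(\|\nabla\mu\|^2+\frac\kappa2\|\nabla\bv\|^2\Big)\le\cE(\psi_0)+C\kappa\|V\|^2\le C_\eps\rho\le\eps .
\end{equation}
We have $\cE(\psi)\ge(C\eps)^{-1}\|\psi-\Pi\psi\|^2+\frac18\|\psi\|_{L^4}^4-C$ and $\sigma^2/\kappa\le\eps^3$. Hence \eqref{energy} implies \eqref{weak}, and \eqref{Jhat} applies. With $\zeta=\Pi\psi(S)/s$ it gives $Q(\zeta)+\|V\|^2/M\le R+1$. Therefore
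\[
|\zeta|<\varrho,\qquad\|V\|<\sqrt M\varrho .
\]
Since $\psi^2+\psi^3+\psi^4/4\ge0$, we also have $\cE(\psi)\ge-\frac32\|\psi\|^2$. So \eqref{energy} at $\tau=S$ bounds the dissipation over the whole interval:
\[
\|\mu\|_{L^2H^1}\le C\big(\eps^{1/2}+\|\psi(S)\|\big)\le C(s\varrho+\eps^{1/2}).
\]

By Remark \ref{reg}, the norms $\|\psi\|_X$ and $\|\bv\|_Y$ on $(0,S')$ are finite and continuous in $S'$. As $S'\to0$ they tend to $\|\psi_0\|_{H^2}<r$ and to $0$. As long as they are at most $r$ and $r'$, the second estimate in Lemma \ref{lin}(ii) and \eqref{fix} give
\[
\|\psi\|_X+\|\mu\|_X\le C(s\varrho+\eps^{1/2}+r^2)+C_\eps\rho\le\frac r2,\qquad\|\bv\|_Y\le C(\sqrt M\varrho+1)\le\frac{r'}2 .
\]
These bounds therefore hold on $(0,S)$. The state is thus the solution of Lemma \ref{bvp} for $(s\zeta,V)$, and $\Gamma(s\zeta,V)=0$. Write $V=\sqrt Mw+V^\perp$. Then $\|w\|<\varrho$, and uniqueness gives $V^\perp=V^\perp(\zeta,w)$. So $U=\Psi(\zeta,w)$. This proves Proposition \ref{quartic} and completes the proof of Theorem \ref{main}. \qed

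\section{Second and higher order optimality conditions}\label{s4}
\subsection{Long Horizons}
\begin{corollary}\label{cor}
On every smooth bounded domain, each of the following occurs in \eqref{ocp} for suitable $J$, $\varphi_0$, $\nu$, $T$ and smooth $\varphi_d$.
\begin{enumerate}
\item[(i)] Any given critical germ $g$ of finite multiplicity occurs at an extremal, in the sense that $\cJ=c_0+c_1(g(y)+\|w\|^2)$ in local coordinates. If $g$ has a local minimum, this extremal can be the unique optimal control.
\item[(ii)] A sublevel set of $\cJ$ has the homotopy type of any given nonempty finite simplicial complex.
\item[(iii)] For any $N\ge1$ and $N'\ge0$, there are exactly $N$ optimal controls and at least $N'$ other local minimizers, all with coercive Hessian.
\item[(iv)] For any $k\ge1$, there are two problems with extremals $U_1$ and $U_2$ at which the normalized costs have the same Taylor polynomial of order $2k$ in suitable coordinates. The control $U_1$ is the unique optimal control, while $U_2$ is not a local minimizer.
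\end{enumerate}
\end{corollary}

\begin{proof}
We apply Theorem \ref{main}. For (i), extend $g$ to a function that tends to $+\infty$ and is Morse away from the given point. A local minimum of $g$ is strict, so the extension can be kept above its value. For (ii), embed the complex in some $\R^d$, and take a Morse function tending to $+\infty$ for which $\{f<R\}$ is an open regular neighborhood of it. The set $\{f+\|w\|^2<R\}$ deformation retracts onto $\{f<R\}$. For (iii), use a Morse function of one variable with the required minima. For (iv), use $y^{2k+2}$ and $y^{2k+1}+y^{2k+2}$ at $y=0$.
\end{proof}

\begin{remark}
By (iii), a sufficient condition for global optimality cannot be obtained by comparing the cost with that of nearby controls only, even if the Hessian is coercive. By (iv), no condition of fixed finite order on $\cJ$, invariant under changes of coordinates and of normalization, is both necessary and sufficient for local optimality throughout the class considered in \cite{BDM}. Taking $g=\sum_{i=1}^dy_i^{2k}$, $k\ge2$, in (i) gives a unique optimal control at which the Hessian has nullity $d$ and the cost grows with exact order $2k$.
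\end{remark}

\subsection{Short Horizons}
We finally show that the order $\log\nu$ in Theorem \ref{main} cannot be lowered. We return to the original variables of \eqref{chns}.

\begin{theorem}[Sufficiency of the First Order Condition]\label{short}
Let $J$ and $\varphi_0$ satisfy Assumption \ref{ass}, and let $C_0>0$. There are $c,\nu_0>0$ such that the following holds for $\nu\ge\nu_0$, $T\le c\log\nu$ and every $\varphi_d\in L^2L^2$. If $\{\cJ<C_0\}$ is nonempty, then it is convex, and $\cJ$ is smooth on it with Hessian at least $\frac12I$. This set contains exactly one extremal, which is the unique optimal control.
\end{theorem}

\begin{proof}
Constants now depend on $\Omega$, $J$, $\varphi_0$ and $C_0$. Let $(\varphi^\circ,\mu^\circ)$ be the global solution of the nonlocal Cahn--Hilliard equation without flow, with datum $\varphi_0$ \cite{BH}. Its free energy decreases, so $\|\varphi^\circ(t)\|_{L^4}$ is bounded. The pair $(0,\varphi^\circ)$ solves \eqref{chns} with $\nu=1$ and the control
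\[
-\mathrm P(\mu^\circ\nabla\varphi^\circ)=\mathrm P\big(\tfrac12(\varphi^\circ)^2\nabla a-\varphi^\circ\,\nabla J*\varphi^\circ\big)\in L^\infty(0,\infty;\Gd).
\]
Hence $\varphi^\circ$ satisfies \eqref{tb}. As in Remark \ref{reg}, $\|\varphi^\circ\|_X+\|\mu^\circ\|_X\le C(1+T)$ on $(0,T)$. The function $b=a+F''(\varphi^\circ)$ has a positive lower bound, is bounded in $H^2$, and satisfies $\int_0^T\|b_t\|_{H^1}^2\le C(1+T)$.

For $g_1\in L^2H^1$ and $g_2\in X$ with $g_2(0)=0$, consider
\begin{equation}\label{lin2}
\psi_t=\Delta m+g_1,\qquad m=b\psi-J*\psi+g_2,\qquad\partial_{\mathbf n}m=0,\qquad\psi(0)=0 .
\end{equation}
Put $\mathcal Y=\|\psi\|^2+\|m\|^2+\|\Delta m\|^2$. The second equation gives $\|\psi\|_{H^2}^2\le C(\mathcal Y+\|g_2\|_{H^2}^2)$ and
\[
m_t=b(\Delta m+g_1)-J*(\Delta m+g_1)+b_t\psi+\partial_tg_2 .
\]
Insert this in $\frac12\frac d{dt}\|\Delta m\|^2=-(\nabla m_t,\nabla\Delta m)$. Estimate $\|\nabla b\,\Delta m\|\le C\|\Delta m\|_{L^4}$ by Ladyzhenskaya's inequality, and use $\|b_t\psi\|_{H^1}\le C\|b_t\|_{H^1}\|\psi\|_{H^2}$. Adding the $L^2$ estimates for $\psi$ and $m$, we find
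\[
\mathcal Y'+C^{-1}\|\nabla\Delta m\|^2\le C\big(1+\|b_t\|_{H^1}^2\big)\big(\mathcal Y+\|g_2\|_{H^2}^2\big)+C\|g_1\|_{H^1}^2+C\|\partial_tg_2\|_{H^1}^2 .
\]
Gronwall's lemma and the equations then give
\begin{equation}\label{growth}
\|\psi\|_X+\|m\|_X\le D\big(\|g_1\|_{L^2H^1}+\|g_2\|_X\big),\qquad D=Ce^{CT}.
\end{equation}
This estimate is uniform when $(b,J)$ is replaced by $(1-\lambda+\lambda b,\lambda J)$, $0\le\lambda\le1$. For $\lambda=0$ the problem is the Neumann heat equation for $m$. So \eqref{lin2} is solvable by the method of continuity. Enlarge $C$ so that $D$ also bounds $\|\varphi^\circ\|_X+\|\mu^\circ\|_X$ and is large. For small $c$ and large $\nu_0$ we have $D\le\nu^{1/20}$.

Let $U$ be complex with $\|U\|<2\sqrt{2C_0}$. We seek $\varphi=\varphi^\circ+\psi$ and $\bu=\bv/\nu$, and we use $\cS$ and $Y$ with $\beta=1/\nu$. Given $(\psi,\bv)$ with $\psi(0)=0$, $\|\psi\|_X\le\nu^{-1/2}$ and $\|\bv\|_Y\le D^3$, let $(\tilde\psi,m)$ solve \eqref{lin2} with
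\[
g_1=-\nu^{-1}\bv\cdot\nabla(\varphi^\circ+\psi),\qquad g_2=12\varphi^\circ\psi^2+4\psi^3 .
\]
Then put
\[
\tilde\bv=\cS\Big(U+\mathrm P\big((\mu^\circ+m)\nabla(\varphi^\circ+\tilde\psi)\big)-\nu^{-2}B(\bv,\bv)\Big).
\]
By \eqref{prod} and \eqref{growth}, we have $\|\tilde\psi\|_X+\|m\|_X\le CD^5/\nu\le\nu^{-1/2}$ and $\|\tilde\bv\|_Y\le CD^2\le D^3$. The Lipschitz constant of this map is at most $CD^5\nu^{-1/2}\le\frac12$. Its fixed point is holomorphic in $U$, and for real $U$ it is the state. Thus
\[
\cJ(U)=\tfrac12\|U\|^2+\tfrac12\|\varphi^\circ-\varphi_d\|_{L^2L^2}^2+\int_0^T\Big[\tfrac12(\bu,\bu)+\tfrac12(\psi,\psi)+(\psi,\varphi^\circ-\varphi_d)\Big]dt .
\]
The set $\{\cJ<C_0\}$ lies in the ball $\|U\|<\sqrt{2C_0}$. If it is nonempty, then $\|\varphi^\circ-\varphi_d\|_{L^2L^2}\le\sqrt{2C_0}+1$. The last integral is then a holomorphic function of $U$ bounded by $C\nu^{-1/2}$. By the Cauchy estimates, $\cJ''\ge\frac12I$ on the closed real ball of radius $\sqrt{2C_0}$ for large $\nu$. All the assertions follow.
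\end{proof}

\begin{remark}
Theorem \ref{main} gives no information on extremals above the prescribed level. We do not know whether it remains true for a viscosity fixed in advance, or for analytic functions $f$ with nonisolated critical points.
\end{remark}

\end{document}
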